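# Limits to the stabilisation of falling liquid films by blowing and suction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A falling liquid film can be stabilised by withdrawing fluid through the wall at a rate proportional to the excess film height. In the Benney and weighted-residual models, every sufficiently large gain $\alpha$ succeeds. We prove the opposite for the linearised Navier–Stokes equations with distributed actuation: at any fixed positive Reynolds number $R$, capillary number and inclination, every sufficiently large gain makes the uniform film unstable. With $L=\log\alpha$, the largest growth rate of two-dimensional normal modes is $R^{-1}L(\log L-2\log\log L-1+o(1))$ as $\alpha\to\infty$. We also show that the flow beneath an interface held exactly flat by suction has short-wave modes whose growth rates are asymptotically proportional to the wavenumber. Finally, for a three-dimensional film hanging below a wall that is close enough to horizontal, with $R$ above an absolute constant, there is a wave vector at which an unstable mode cannot be influenced by any suction at all.

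## I. Introduction

A liquid layer flowing down an inclined plane develops waves once its Reynolds number exceeds a threshold found by Benjamin [1] and Yih [2]. These waves are unwanted in coating processes, and one way to suppress them is to inject and remove liquid through the wall in response to the observed interface height $h$.

Thompson, Gomes, Pavliotis and Papageorgiou [3] studied the wall velocity $F=-\alpha(h-1)$. They showed that it stabilises the uniform film in the Benney and weighted-residual models whenever $\alpha$ is large enough. Their Navier–Stokes computations agreed at moderate gain, but the critical Reynolds number eventually reached a maximum and then declined slowly. Cimpeanu, Gomes and Papageorgiou [4] confirmed the success of proportional control in direct simulations. Holroyd, Cimpeanu and Gomes [5, 6] did the same for linear-quadratic regulators designed on long-wave models, in two and three dimensions. Tomlin *et al.* [7] treated hanging films in a weakly nonlinear model. In these studies, the evidence concerning the full equations is numerical.

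More has been proved for channel flows. Chowdhury, Mitra and Renardy [8] showed that wall-normal velocity controls the Stokes equations in a channel, apart from the mean flow. Krstic stabilised linearised Poiseuille flow [9] and a class of two-layer flows [10] using both components of the wall velocity. He also observed that one component would fail at an eigenvalue of geometric multiplicity two, should one occur [9].

Large gain forces the interface to be nearly flat, which raises a question: what does the liquid underneath then do? In control theory, motions with zero output correspond to zeros of the transfer function. It is classical that unstable zeros limit both the usable gain and the achievable accuracy [11], and Joshi, Speyer and Kim [12] computed zeros for Poiseuille flow with wall transpiration. We are not aware of a corresponding analysis for a film.

In this paper we answer the question for short waves. The equations are given in Sec. II. In Sec. III we obtain the response of the interface to suction, with errors that are uniform in frequency. In Sec. IV we show that this response has unstable zeros at every positive Reynolds number. In Sec. V we prove that large gain destabilises the film, and find the growth rate. In Sec. VI we show that, for certain hanging films, a zero coincides with an unstable eigenvalue, so that no suction law can succeed. We conclude in Sec. VII. All results concern the linearised equations.

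## II. Governing equations

### A. Linearised Navier–Stokes equations

As in [3], lengths are scaled by the film thickness and velocities by the undisturbed surface speed. The parameters are the Reynolds number $R>0$, the capillary number $0<C<\infty$ and the inclination $0<\theta<\pi$. The film hangs below the wall when $\theta>\pi/2$. The gas is passive. At the wall $y=0$, the tangential velocity vanishes and the normal velocity is $F$.

We use the depth $s=1-y$, so that the base flow is $1-s^2$, and primes denote $s$-derivatives. Consider a disturbance proportional to $e^{\lambda t}$ whose wave vector has length $k>0$ and streamwise component $k_x\geq0$. Let $V(s)$, $R\eta$ and $f$ be the amplitudes of the $y$-velocity, of $h-1$ and of $F$. We define

$$
\sigma=R(\lambda+ik_x),\qquad r=\frac{Rk_x}{k},\qquad \tau=\frac{R}{4C}+\frac{R\cot\theta}{2k^2}. \tag{1}
$$

Two-dimensional disturbances have $r=R$. Oblique ones, which differ only through $r$ as in Squire's transformation [13], are needed only in Sec. VI.

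The Orr–Sommerfeld equation is

$$
(\partial_s^2-k^2)^2V=(\sigma-ikrs^2)(V''-k^2V)+2ikrV. \tag{2}
$$

The kinematic, tangential stress and normal stress conditions are

$$
V(0)=\sigma\eta,\qquad V''(0)+k^2V(0)=-2ikr\eta, \tag{3a,b}
$$

$$
V'''(0)-(\sigma+3k^2)V'(0)=-4k^4\tau\eta, \tag{3c}
$$

and at the wall

$$
V'(1)=0,\qquad V(1)=f. \tag{4}
$$

To obtain (3c), eliminate the pressure between the surface momentum balance $V_{yyy}-(\sigma+k^2)V_y=k^2p$ and the stress balance $p=2V_y+4k^2\tau\eta$. (The term $3k^2$ is printed with the opposite sign in the arXiv text of [3].)

### B. Choice of controls

Proportional control corresponds to

$$
f=-\alpha R\eta,\qquad \alpha>0. \tag{5}
$$

We also consider *flat-interface modes*, which are non-zero solutions of (2)–(4) with $\eta=0$ and $f$ unrestricted.

The simpler models show no difficulty in either case. From the dispersion relations in [3], the Benney equation has no flat-interface mode. The weighted-residual model has one, with $\lambda=-5/(2R)-9ik/7$, and it is always damped. If inertia is omitted from the full equations, proportional control gives

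$$
\Re\lambda=-\frac{\alpha(\cosh k+k\sinh k)+(2\cot\theta+k^2/C)(\sinh 2k-2k)/(4k)}{\cosh^2k+k^2}, \tag{6}
$$

so that increasing $\alpha$ is stabilising at every wavenumber.

## III. Response of the interface to short-wave suction

### A. Growing and decaying components

We parametrise $\sigma$ by a number $\zeta$ with $\Re\zeta\ge0$, writing

$$
\sigma=\zeta(2k+\zeta),\qquad m=k+\zeta,\qquad w=m/k,\qquad \kappa=1+\zeta. \tag{7}
$$

Thus $m^2=k^2+\sigma$, and every $\lambda$ with $\Re\lambda\geq0$ is included. We note that

$$
|m|\ge\max(k,|\zeta|),\qquad |\kappa|\ge\max(1,|\zeta|),\qquad |m^2+k^2|\geq|m|^2/4 .
$$

The last bound holds because $|m\pm ik|\ge\max(k,|m|-k)$. Throughout this section $r$ lies in a fixed bounded interval, on which the implied constants may depend.

Let $\Omega=V''-k^2V$. We introduce functions $a_\pm$ and $v_\pm$ by the invertible substitution

$$
\begin{aligned}
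V&=v_++v_-, & V'&=k(v_+-v_-)+\kappa(a_+-a_-),\\
\Omega&=(m+k)\kappa(a_++a_-), & \Omega'&=m(m+k)\kappa(a_+-a_-).
\end{aligned}
$$

Differentiation shows that (2) is equivalent to

$$
a_\pm'=\pm(ma_\pm+g),\qquad v_\pm'=\pm\Big(kv_\pm+\kappa a_\pm-\frac{\kappa g}{k}\Big), \tag{8}
$$

where

$$
g=-\frac{irs^2}{2w}(a_++a_-)+\frac{ikrV}{m(m+k)\kappa}.
$$

The differences $b_\pm=v_\pm-a_\pm$ satisfy $b_\pm'=\pm(kb_\pm+a_\pm-(m+1)g/k)$. Set $X=(a_+,b_+)^T$ and $Y=(a_-,b_-)^T$. For $|m|\geq1$ we then have

$$
\begin{aligned}
a_\pm'&=\pm\Big[ma_\pm-\frac{irs^2}{2w}(a_++a_-)\Big]+O\Big(\frac{|X|+|Y|}{|m|}\Big),\\
b_\pm'&=\pm\Big[kb_\pm+a_\pm+\frac{irs^2}{2}(a_++a_-)\Big]+O\Big(\frac{|X|+|Y|}{|m|}\Big).
\end{aligned} \tag{9}
$$

Conditions (3a,b) and (4) become

$$
v_++v_-=\sigma\eta,\qquad a_++a_-=-\frac{2k^2\sigma+2ikr}{(m+k)\kappa}\,\eta\qquad\text{at }s=0, \tag{10}
$$

$$
a_+=-\frac{k}{\kappa}f+\frac{2k}{\kappa}v_-+a_-,\qquad b_+=f-v_--a_+\qquad\text{at }s=1, \tag{11}
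$$

and (3c) becomes

$$
(m^2+k^2)(v_+-v_-)-\zeta\kappa(a_+-a_-)=4k^3\tau\eta\qquad\text{at }s=0. \tag{12}
$$

We eliminate $v_-$ and $a_-$ from (12) using (10), and divide by $2m(m^2+k^2)$. This gives

$$
\Big[\zeta P(w)+\frac{2\tau}{w(w^2+1)}+\frac{ikr\zeta}{m(m+k)(m^2+k^2)}\Big]\eta
=\frac1m\Big[b_+(0)+\frac{2km-\zeta}{m^2+k^2}a_+(0)\Big], \tag{13}
$$

where

$$
P(w)=\frac{w^3+w^2+3w-1}{2w(w^2+1)}=1-\frac{(w-1)^2(w+1)}{2w(w^2+1)}.
$$

The cubic is the one in Lamb's dispersion relation for viscous waves on deep water [14].

### B. Reduction to a scalar relation

Define

$$
\phi(s)=\zeta s-\frac{irs^3}{6w},\qquad G=\int_0^1\Big(1+\frac{irs^2}{2}\Big)e^{\phi(s)-\phi(1)}\,ds .
$$

**Proposition.** *There is $k_0$ such that, for $k\ge k_0$ and $\Re\zeta\geq0$, the problem (2), (3a,b), (4) has a unique solution for each pair $(\eta,f)$. This solution satisfies (3c) if and only if*

$$
D\eta=e^{-k}Nf, \tag{14}
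$$

*where $D$ and $N$ are analytic in $\zeta$, continuous in all parameters, and satisfy*

$$
D=\zeta P(w)+\frac{2\tau}{w(w^2+1)}+O\Big(\frac{|w|}{k}\Big),\qquad
\kappa N=1+\frac Gw-\frac{2e^{-\phi(1)}}{w^2+1}+O\Big(\frac1k\Big). \tag{15}
$$

*The remainders are uniform in $\zeta$. They do not depend on $\tau$, which may be any complex number.*

*Proof.* By (9),

$$
\begin{aligned}
X'&=(k+A)X+O\big(k^{-1}|X|+(s^2+k^{-1})|Y|\big),\\
Y'&=-(k+A)Y+O\big(k^{-1}|Y|+|X|\big),
\end{aligned}
\qquad A=\begin{pmatrix}\phi'&0\\1+irs^2/2&0\end{pmatrix}.
$$

The solution operator of $X'=AX$ from $s_1$ to $s$ is

$$
E(s,s_1)=\begin{pmatrix}e^{\phi(s)-\phi(s_1)}&0\\-\int_s^{s_1}(1+iru^2/2)e^{\phi(u)-\phi(s_1)}du&1\end{pmatrix}.
$$

Since $\Re\phi'\ge-r/2$, it is uniformly bounded for $s\le s_1$. The same is true of the forward solution operator of $Y'=-AY$.

Let $M=\max_s e^{-ks}|X(s)|$ and $\rho=|w|^2|\eta|$. Variation of constants and Gronwall's inequality give the first of the following bounds, and (10) gives the second:

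$$
|Y(s)|\lesssim e^{-ks}|Y(0)|+k^{-1}e^{ks}M,\qquad |Y(0)|\lesssim M+k^2\rho. \tag{16}
$$

We integrate the equation for $X$ backwards from the wall. Since $\int_0^1(s^2+k^{-1})e^{-2ks}ds=O(k^{-2})$, we find

$$
e^{-ks}X(s)=E(s,1)\,e^{-k}X(1)+O(M/k+\rho). \tag{17}
$$

The factor $k/\kappa$ in (11) calls for a sharper bound on $v_-(1)$. By (8),

$$
v_-'=-kv_-+O\big(|\kappa|(|Y|+|X|/k)\big),
$$

and so (16) gives $|v_-(1)|\lesssim|\kappa|\big(e^{-k}|Y(0)|+k^{-2}e^kM\big)$. Inserting this and (16) into (11), we obtain

$$
e^{-k}X(1)=\frac{e^{-k}f}{\kappa}\begin{pmatrix}-k\\m+1\end{pmatrix}+O(M/k+\rho). \tag{18}
$$

For large $k$, (17) and (18) imply $M\lesssim e^{-k}|mf/\kappa|+\rho$. In particular, $\eta=f=0$ forces $V=0$. We have imposed four linear conditions on a four-dimensional solution space, so existence and the stated dependence on parameters follow from Cramer's rule.

Setting $s=0$ in (17) now gives

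$$
X(0)=\frac{e^{-k}f}{\kappa}\begin{pmatrix}-ke^{-\phi(1)}\\m+1+kG\end{pmatrix}+O\Big(\frac{e^{-k}|mf|}{k|\kappa|}+|w|^2|\eta|\Big).
$$

We substitute this into (13). The remainder is linear in $(\eta,f)$, so taking $f=0$ and $\eta=0$ in turn yields (14) and (15). ∎

### C. Moderate and high frequencies

Suppose now that $\tau$ is bounded. If $\zeta$ is also bounded, then $w=1+O(1/k)$ and $1+irs^2/2=\kappa-\phi'+O(1/k)$. Using this in $G$, we find

$$
D=\zeta+\tau+O(1/k),\qquad N=e^{-\zeta+ir/6}I(\zeta,r)+O(1/k), \tag{19}
$$

where $I$ is the incomplete Airy integral

$$
I(\zeta,r)=\int_0^1 e^{\zeta s-irs^3/6}\,ds .
$$

Since $\zeta\approx R(\lambda+ik_x)/(2k)$, the leading terms describe a delay equation. The interface responds to the suction applied over a preceding time interval of length $R/(2k)$, and the base flow gives each delay its own phase. The sensitivity of boundary feedback to small delays is well known for wave equations [15]. Here the delay is produced by the liquid itself.

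If $|\zeta|\geq1$, one integration by parts gives $G=O(1/|\zeta|)$. With $\varepsilon=|\zeta|^{-1}+k^{-1}$, (15) becomes

$$
D=\zeta\big(P(w)+O(\varepsilon)\big),\qquad
\zeta N=1-\frac{2}{w^2+1}e^{-\zeta+ir/(6w)}+O(\varepsilon). \tag{20}
$$

We will also need the phase of $P$ when $\Re\lambda\geq0$, that is, when $\Re w\ge1$ and $\Re w^2\ge1$. By conjugation we may take $\Im w\geq0$. We write

$$
2P=1-\frac1w+\frac{2(w+1)}{w^2+1}.
$$

Both $w+1$ and $w^2+1$ have argument in $[0,\pi/2)$, and $\Re(1-1/w)\geq0$, so $\Re P>0$. Since $P\to1/2$ at infinity, $|P|$ is bounded below on this region. Furthermore,

$$
\Im\frac{w+1}{w^2+1}=-\frac{(|w|^2+2\Re w-1)\,\Im w}{|w^2+1|^2}\le-\frac{\Im w}{|w|^2+1}\le-\frac{\Im w}{2|w|^2},
$$

so $\Im P\le0$. The argument of $\zeta^2P$ therefore lies in $(-\pi/2,\,2\arg\zeta]$. Writing $\zeta=\xi+i\omega$, we conclude that, for $\Re\lambda\geq0$ and every $\beta>0$,

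$$
\Big|1+\frac{\zeta^2P(w)}{\beta}\Big|\ \ge\
\begin{cases}1,&|\omega|\le\xi,\\ 2\xi|\omega|/|\zeta|^2,&|\omega|>\xi.\end{cases} \tag{21}
$$

## IV. Flow beneath a flat interface

By (14), the short-wave flat-interface modes are the zeros of $N$. They do not depend on $C$ or $\theta$.

**Result 1.** *Let $R>0$. For all sufficiently large integers $n$ there are positive numbers $\gamma_n=1/(2\pi n)+O(n^{-2})$ with the following property. For fixed $n$ and all sufficiently large $k$, there is a two-dimensional flat-interface mode, and its growth rate satisfies $\Re\lambda/k\to\gamma_n$ as $k\to\infty$.*

*Proof.* For $|\Re\zeta|\le1$ and large $|\zeta|$, repeated integration by parts gives

$$
\zeta I(\zeta,R)=e^{\zeta-iR/6}\Big(1+\frac{iR}{2\zeta}\Big)-1+O(|\zeta|^{-2}).
$$

Put $\zeta=-2\pi in+iR/6+z$ with $|z|\le1$. The right-hand side becomes $e^{z-R/(4\pi n)}-1+O(n^{-2})$. By Rouché's theorem, $I$ has a zero

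$$
\zeta_n=-2\pi in+\frac{iR}{6}+\frac{R}{4\pi n}+O(n^{-2}), \tag{22}
$$

whose real part is positive for large $n$. By (19) and Hurwitz's theorem, $N$ has a zero tending to $\zeta_n$ as $k\to\infty$. By (7), $\Re\lambda/k\to\gamma_n=2\Re\zeta_n/R$. ∎

Holding the interface exactly flat therefore leaves a flow with unbounded growth rates, however small the Reynolds number.

This restricts every control strategy. Fix one of these modes, with $\Re\sigma>0$, and consider time-dependent disturbances of the same wavenumber. We use the frame moving with the surface and the time $T=t/R$. In the Appendix we construct a linear functional $J(V,\eta)$, bounded in the energy norm $\|V\|_{H^1}+|\eta|$, such that

$$
\frac{dJ}{dT}=\sigma J+cD\eta \tag{23}
$$

whatever suction is applied. Here $c$ is a constant and $D$ is evaluated at the zero of $N$. There are initial states with $\eta=0$ and $J\ne0$.

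If the energy norm remains bounded, (23) gives $J(0)=-cD\int_0^\infty e^{-\sigma T}\eta\,dT$, and hence

$$
|cD|^2\int_0^\infty|\eta|^2\,dT\ \ge\ 2\,\Re\sigma\,|J(0)|^2 .
$$

For these initially flat states, any control that keeps the flow bounded must deform the interface by a definite amount.

## V. Effect of large gain on the stability of a uniform film

We now impose (5). Let $\Lambda(\alpha)$ be the supremum of $\Re\lambda$ over all two-dimensional normal modes with $k>0$, and let $L=\log\alpha$.

**Result 2.** *Fix $R>0$, $0<C<\infty$ and $0<\theta<\pi$. There are constants $k_1$ and $K$ such that, for all sufficiently large $\alpha$, every wavenumber in $[k_1,L-K]$ has a growing mode, while all modes with $k\geq L+K$ decay. Moreover,*

$$
\Lambda(\alpha)=\frac LR\big(\log L-2\log\log L-1+o(1)\big)\qquad\text{as }\alpha\to\infty. \tag{24}
$$

In particular, the film is unstable at all large gains in any fixed periodic domain.

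The proof occupies the rest of this section. For $k\geq k_0$, the Proposition shows that every eigenfunction has $\eta\neq0$, and that the eigenvalues with $\Re\zeta\ge0$ are the roots of

$$
D+\beta N=0,\qquad \beta=\alpha Re^{-k}. \tag{25}
$$

### A. The band of unstable wavenumbers

Choose a zero (22) with $\Re\zeta_n>0$. Take a closed disc about it, contained in $\Re\zeta>0$, on whose boundary $I\ne0$. By (19), $N+D/\beta$ converges uniformly on this disc to $e^{-\zeta+iR/6}I$ as $k$ and $\beta$ tend to infinity.

Hence (25) has a root in the disc whenever $k\ge k_1$ and $\beta\geq Re^K$, provided $k_1$ and $K$ are large. The second condition is $k\le L-K$. The root has $\Re\sigma=2k\Re\zeta+O(1)>0$.

Now let $k\ge L+K$ and $\Re\lambda\ge0$. When $|\zeta|$ exceeds a suitable constant, (20) and the lower bound on $|P|$ give $|D|\geq1$. For the remaining $\zeta$, (19) gives $\Re D\geq R/(8C)$ at large $k$, because $\tau\to R/(4C)$. Thus $|D|$ is bounded below. Since $N$ is bounded and $\beta\le Re^{-K}$, (25) has no such root when $K$ is large.

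### B. A rapidly growing mode

Choose $k$ so that $ke^k=\alpha R$. Then $\beta=k$ and $k=L+O(\log L)$. Define $\xi_0>0$ by $2\xi_0e^{\xi_0}=\sqrt k$, so that

$$
2\xi_0=\log k-2\log\log k+o(1).
$$

Choose $\omega_0\equiv R/6-\pi/2 \pmod{2\pi}$ with $|\omega_0-\sqrt k|\le\pi$, and put

$$
\zeta=\xi_0+i\omega_0+z,\qquad |z|\le\xi_0^{-1/2}.
$$

On this disc, $\varepsilon$, $w-1$ and $P-1$ are all $O(k^{-1/2})$. In addition,

$$
\frac{\zeta^2}{k}=-1+\frac{2i\xi_0}{\sqrt k}+O(k^{-1/2}),\qquad e^{-\zeta+iR/6}=\frac{2i\xi_0}{\sqrt k}e^{-z}.
$$

It follows from (20) that

$$
\zeta\Big(\frac Dk+N\Big)=\frac{2i\xi_0}{\sqrt k}\Big[1-e^{-z}+O(\xi_0^{-1})\Big].
$$

On the boundary of the disc $|1-e^{-z}|\ge\xi_0^{-1/2}/2$, so Rouché's theorem gives a root of (25) inside. For this root,

$$
R\,\Re\lambda=2k\xi+\xi^2-\omega^2=k\big(2\xi_0-1+o(1)\big).
$$

Since $k=L+O(\log L)$, this proves the lower bound in (24).

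### C. An upper bound for short waves

We next show that, uniformly in $\alpha>0$,

$$
R\,\Re\lambda\le k\big(\log k-2\log\log k-1+o(1)\big)\qquad\text{as }k\to\infty. \tag{26}
$$

It suffices to consider a sequence of eigenvalues, with arbitrary gains, for which $k\to\infty$ and

$$
\frac{\Re\sigma}{k}=2\xi+\frac{\xi^2-\omega^2}{k}\ \geq\ \log k-2\log\log k-1. \tag{27}
$$

Then $\xi\to\infty$ and $\varepsilon\to0$. Since $|P|$ is bounded below and $\zeta N$ is bounded, (20) and (25) give

$$
1+\frac{\zeta^2P(w)}{\beta}=\frac{2}{w^2+1}e^{-\zeta+iR/(6w)}+O(\varepsilon). \tag{28}
$$

The right-hand side tends to zero, so (21) forces $|\omega|>\xi$ and $\xi/|\zeta|\to0$.

The condition $\Re\sigma\ge0$ reads $|\zeta|^2\le2k\xi+2\xi^2$. Eventually, therefore, $|\zeta|^2\le4k\xi$, and $|\zeta|/k\le4\xi/|\zeta|\to0$. Thus $w\to1$ and $\varepsilon=O(1/|\omega|)$.

Applying (21) to (28) once more, we find

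$$
(2+o(1))\frac{\xi}{|\omega|}\le(1+o(1))e^{-\xi}+O\Big(\frac1{|\omega|}\Big).
$$

As $\xi\to\infty$, this means $2\xi e^\xi\le(1+o(1))|\omega|$. In particular $\xi\le\log k$ eventually, so $\xi^2/k\to0$, and (27) gives $2\xi\ge(1-o(1))\log k$. Taking logarithms,

$$
\frac{\Re\sigma}{k}\le\log k-2\log\log k+\Big(\log\frac{\omega^2}{k}-\frac{\omega^2}{k}\Big)+o(1).
$$

The bracket is at most $-1$, which proves (26).

### D. Bounded wavenumbers

Finally, we show that for any $\bar k$ the eigenvalues with $0<k\le\bar k$ and $\Re\lambda\geq0$ are bounded independently of $\alpha$.

Suppose instead that $\delta=1/|m|\to0$ along a sequence of such eigenvalues. Normalise so that $\max_s(|X|+|Y|)=1$. Since $\Re m\geq|m|/\sqrt2$, (9) gives

$$
a_+(s)=e^{-m(1-s)}a_+(1)+O(\delta),\qquad a_-(s)=e^{-ms}a_-(0)+O(\delta).
$$

Hence $a_+(0)$ and $a_-(1)$ are $O(\delta)$. From (10), $\eta=O(\delta^2)$ and $a_-(0)=O(\delta)$. From (11), in which $f=V(1)=O(1)$, we get $a_+(1)=O(\delta)$.

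So $a_\pm=O(\delta)$ throughout the film, and (9) gives $b_\pm(s)=e^{\pm ks}b_\pm(0)+O(\delta)$. Since $k^3\tau$ is bounded, (12) gives $b_+(0)-b_-(0)=O(\delta)$. The normalisation then keeps $b_+(0)$ away from zero, and

$$
V(1)/V(0)=\cosh k+O(\delta).
$$

However, (3a) and (5) give $V(1)/V(0)=-\alpha R/\sigma$, whose real part is not positive. This is a contradiction.

Bounded wavenumbers thus contribute $O(1)$ to $\Lambda$, and those above $L+K$ are stable. The remaining ones obey (26), and $k(\log k-2\log\log k-1)$ is increasing for large $k$. This proves the upper bound in (24). ∎

## VI. Hanging films that cannot be stabilised

Result 2 concerns one feedback law. If $D$ and $N$ vanish together with $\Re\sigma>0$, then (23) shows that every law fails. We now show that this happens.

We call an eigenvalue $\lambda$ of the uncontrolled film *uncontrollable* if there is an initial disturbance, at the same wave vector, whose energy norm stays above a fixed positive multiple of $e^{t\Re\lambda}$ under every choice of suction.

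**Result 3.** *There is an absolute constant $R_*$ with the following properties.*

*(a) Let $R>R_*$ and $0<C<\infty$. For every $\theta<\pi$ sufficiently close to $\pi$, there is an oblique wave vector at which the film has an unstable, uncontrollable eigenvalue.*

*(b) Let $0<C<\infty$. For every $\theta<\pi$ sufficiently close to $\pi$, there are $R\le R_*$ and $k>0$ at which the two-dimensional film has an unstable, uncontrollable eigenvalue.*

*In both cases the initial disturbance can be chosen to have a flat interface.*

By (19), the uncontrolled eigenvalue lies near the real number $-\tau$ when this is positive. We therefore look for a positive real zero of $I$ that persists under perturbation.

### A. Real zeros of the limiting response

Let $r\to\infty$ with $0\le\xi\le\log r$. For $s=s_0+ue^{-i\pi/6}$, with $0\le s_0\le1$ and $u\geq0$, we have

$$
\Re(-is^3)\le-\tfrac32s_0^2u-u^3 .
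$$

By Cauchy's theorem, $I(\xi,r)$ equals the integral along the ray $s_0=0$ minus the integral along the ray $s_0=1$. We rescale $u$ by $r^{-1/3}$ on the first ray and by $r^{-1}$ on the second. Dominated convergence then gives, uniformly in $\xi$,

$$
I(\xi,r)=I_0(r)(1+o(1))+\frac{2i}{r}e^{\xi-ir/6}(1+o(1)),\qquad I_0(r)=\Gamma(\tfrac43)\Big(\frac6r\Big)^{1/3}e^{-i\pi/6}.
$$

For a large integer $n$, put

$$
r_n=12\pi n-2\pi,\qquad \xi_n=\log\big(\tfrac12 r_n|I_0(r_n)|\big),\qquad z=\xi-\xi_n-\tfrac{i}{6}(r-r_n),
$$

so that $\xi_n=\frac23\log r_n+O(1)$. Let $\mathcal E$ be the filled ellipse $|z|\le1$ in the real $(\xi,r)$-plane. On $\mathcal E$,

$$
I/I_0=1-e^z+o(1)\qquad\text{as }n\to\infty.
$$

We fix $n$ so large that $\xi\geq1$ and $r>0$ on $\mathcal E$, and that $I$ has no zero on $\partial\mathcal E$ and has non-zero winding number along it. We set $R_*=r_n+6$.

### B. Coincidence of a zero and an eigenvalue

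For part (a), fix $R>R_*$ and $C$, and take $\theta>\pi/2$. To each $(\xi,r)\in\mathcal E$ we assign a wave vector by

$$
k^2=\frac{2R|\cot\theta|}{4\xi+R/C},\qquad k_x=\frac{kr}{R}<k. \tag{29}
$$

Then $\tau=-\xi$ by (1), and $k\to\infty$ uniformly on $\mathcal E$ as $\theta\to\pi$.

By (19) and Rouché's theorem, $D$ has exactly one zero $\zeta_*$ in $|\zeta-\xi|\le1/2$. It is simple, depends continuously on $(\xi,r)$, and satisfies $\zeta_*=\xi+O(1/k)$. It is an eigenvalue of the uncontrolled film, with $\Re\sigma=2k\xi+O(1)>0$. At this eigenvalue,

$$
N=e^{-\xi+ir/6}I(\xi,r)+O(1/k).
$$

For $\theta$ close to $\pi$, this continuous function on $\mathcal E$ has non-zero winding number along $\partial\mathcal E$. It therefore vanishes at some point of $\mathcal E$.

At that point $D=N=0$, and (23) gives $J(T)=e^{\sigma T}J(0)$ under any suction. Since $J$ is bounded in the energy norm and is non-zero on some state with $\eta=0$, part (a) follows. For part (b), we replace $R$ by $r$ in (29), so that $k_x=k$, and repeat the argument. ∎

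The obstruction occurs at a simple root of the dispersion relation, and so differs from the one based on multiplicity in [9]. In three dimensions it needs no exact tuning of $R$, $C$ or $\theta$, because the wave vector supplies the two parameters required to solve $N=0$. A periodic domain must, however, admit that wave vector.

## VII. Conclusion

We have examined how far suction can go in flattening a film governed by the linearised Navier–Stokes equations. At short wavelengths, inertia delays the response of the interface, and the base flow moves zeros of that response into the unstable half-plane. The Benney and weighted-residual models and the inertialess equations have no such zeros.

At each positive Reynolds number, the set of stabilising positive gains is bounded. The lowest Reynolds number for instability under the control law of [3] therefore tends to zero as $\alpha\to\infty$. The first three terms of the growth rate (24) are independent of the capillary number and the inclination. For the hanging films of Sec. VI, no choice of actuators or observations can stabilise all wave vectors.

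Our proofs do not give numerical thresholds. The destabilising gains that we construct are exponentially large in the wavenumber, so they do not conflict with the successful computations at moderate gain in [3–6]. We also do not claim that this mechanism causes the turning point computed in [3]. The films of Sec. VI are many capillary lengths thick, and we do not know whether a film with $\theta\le\pi/2$ can have an unstable uncontrollable mode.

## Appendix: A functional on which suction has no direct effect

We derive (23) by the duality argument behind the Fattorini–Hautus test [16, 17]. Suppose that $k\ge k_0$ and that $N=0$ at some $\zeta$ with $\Re\zeta\geq0$.

In the moving frame, the time-dependent equations are (2)–(4) with $\sigma$ replaced by $\partial_T$. Let $\mathcal X$ be the space of pairs $(V,\eta)\in H^4(0,1)\times\mathbb C$ satisfying (3b) and $V'(1)=0$. The suction $V(1)$ is left free. The equations read $\partial_T\mathcal B(V,\eta)=\mathcal A_\tau(V,\eta)$, where

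$$
\mathcal B(V,\eta)=\begin{pmatrix}\Omega\\ \eta\\ V'(0)\end{pmatrix},\qquad
\mathcal A_\tau(V,\eta)=\begin{pmatrix}\Omega''-k^2\Omega+ikrs^2\Omega-2ikrV\\ V(0)\\ V'''(0)-3k^2V'(0)+4k^4\tau\eta\end{pmatrix}.
$$

We consider solutions that lie in $\mathcal X$ for $T>0$ and are continuous in the energy norm for $T\geq0$.

The map $\mathcal A_\tau-\sigma\mathcal B:\mathcal X\to L^2\times\mathbb C^2$ is Fredholm of index one. Indeed, the fourth-order operator has index four, $\eta$ adds one, and there are two constraints and two scalar equations.

Set $\tau_*=\tau-w(w^2+1)D/2$. By (15), both coefficients in (14) vanish when $\tau$ is replaced by $\tau_*$. The Proposition then shows that $\mathcal A_{\tau_*}-\sigma\mathcal B$ has a two-dimensional kernel, parametrised by $(\eta,f)$. Its range is therefore annihilated by a non-zero functional

$$
\ell(g_0,g_1,g_2)=\int_0^1\chi g_0\,ds+c_1g_1+c_2g_2 .
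$$

We define $J=\ell\mathcal B$. Then

$$
\frac{dJ}{dT}=\ell\mathcal A_\tau(V,\eta)=\sigma J+4k^4c_2(\tau-\tau_*)\eta,
$$

which is (23).

Testing with compactly supported $V$ shows that $\chi$ solves the adjoint differential equation, so $\chi$ is smooth on $[0,1]$. We next integrate by parts and vary $V'''(1)$, $V''(1)$ and $V'''(0)$ independently. This gives $\chi(1)=\chi'(1)=0$ and $c_2=\chi(0)$. Consequently

$$
J=c_1\eta-\int_0^1(\chi'V'+k^2\chi V)\,ds,
$$

which is bounded in the energy norm.

Suppose that $J$ vanished for all compactly supported smooth $V$ with $\eta=0$. Then $\chi''=k^2\chi$, and the conditions at $s=1$ would give $\chi=0$ and $c_2=0$. It would follow that $c_1(V(0)-\sigma\eta)=0$ on all of $\mathcal X$, so $c_1=0$, contradicting $\ell\neq0$. Hence $J\ne0$ for some disturbance with a flat interface.

## References

1. T. B. Benjamin, "Wave formation in laminar flow down an inclined plane," J. Fluid Mech. **2**, 554 (1957).
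2. C.-S. Yih, "Stability of liquid flow down an inclined plane," Phys. Fluids **6**, 321 (1963).
3. A. B. Thompson, S. N. Gomes, G. A. Pavliotis and D. T. Papageorgiou, "Stabilising falling liquid film flows using feedback control," Phys. Fluids **28**, 012107 (2016); arXiv:1506.01593.
4. R. Cimpeanu, S. N. Gomes and D. T. Papageorgiou, "Active control of liquid film flows: beyond reduced-order models," arXiv:2008.12746.
5. O. A. Holroyd, R. Cimpeanu and S. N. Gomes, "Linear quadratic regulation control for falling liquid films," arXiv:2301.11379.
6. O. A. Holroyd, S. N. Gomes and R. Cimpeanu, "Controlling three-dimensional falling liquid films: from weighted-residual models to direct numerical simulation," arXiv:2609.31377.
7. R. J. Tomlin, S. N. Gomes, G. A. Pavliotis and D. T. Papageorgiou, "Optimal control of thin liquid films and transverse mode effects," arXiv:1805.08236.
8. S. Chowdhury, D. Mitra and M. Renardy, "Null controllability of the incompressible Stokes equations in a 2-D channel using normal boundary control," arXiv:1804.09935.
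9. M. Krstic, "Fredholm backstepping with Heymann pre-feedback for linearized Navier–Stokes 2D channel," arXiv:2609.19331.
10. M. Krstic, "Stabilization of Yih's viscosity jump interface in a channel," arXiv:2609.22384.
11. H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems* (Wiley, 1972).
12. S. S. Joshi, J. L. Speyer and J. Kim, "A systems theory approach to the feedback stabilization of infinitesimal and finite-amplitude disturbances in plane Poiseuille flow," J. Fluid Mech. **332**, 157 (1997).
13. H. B. Squire, "On the stability for three-dimensional disturbances of viscous fluid flow between parallel walls," Proc. R. Soc. Lond. A **142**, 621 (1933).
14. H. Lamb, *Hydrodynamics*, 6th ed. (Cambridge University Press, 1932), §349.
15. R. Datko, J. Lagnese and M. P. Polis, "An example on the effect of time delays in boundary feedback stabilization of wave equations," SIAM J. Control Optim. **24**, 152 (1986).
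16. H. O. Fattorini, "Some remarks on complete controllability," SIAM J. Control **4**, 686 (1966).
17. M. Badra and T. Takahashi, "On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems," arXiv:1401.7636.
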